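\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Pd}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Tal}{\mathcal{T}_\alpha}
\newcommand{\Var}{\mathrm{Var}_\alpha}
\newcommand{\convw}{\rightarrow_w}
\newcommand{\FIN}{\hfill$\bullet$\medskip}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Theo}[Prop]{Theorem}
\newtheorem{Defi}[Prop]{Definition}
\newtheorem{Nota}[Prop]{Remark}

\begin{document}

\title{\sc Trimmed barycenters in the Wasserstein space. A short proof of existence and consistency.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\'Alvarez-Esteban, del Barrio, Cuesta-Albertos and Matr\'an showed that every probability on the Wasserstein space has a trimmed barycenter, and that trimmed barycenters and variances are consistent under weak convergence, with no moment conditions. We give a short, direct proof of these results. The main step is an elementary inequality for the gain obtained by projecting a candidate barycenter onto a Euclidean ball. It shows that almost optimal candidates are precompact for the Wasserstein distance itself. The proof uses no result on untrimmed barycenters, and it takes no weak limits of barycenters or of trimmings. It also applies to distributions on a separable Hilbert space.
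\end{abstract}

\noindent{\small\textsc{AMS Subject Classification:} Primary: 60B05, 62F35. Secondary: 49Q22.}

\noindent{\small\textsc{Keywords:} Trimmed barycenter, Wasserstein distance, impartial trimming, consistency, metric projection.}

\section{Introduction.}

When several units report estimates of the same distribution, one would like to merge them into a single estimate that is not spoiled by a few aberrant reports. A convenient setting is the space $\Pd$ of probabilities on $\Rd$ with finite second moment, with the distance
\[
\W(P,Q):=\inf\left\{(\Exp\|X-Y\|^2)^{1/2}:\ \mathcal L(X)=P,\ \mathcal L(Y)=Q\right\}.
\]
The population of reports is then a probability $\mu$ on $\Pd$. Its barycenters, first studied by Agueh and Carlier \cite{AC} for finitely supported $\mu$, minimize the mean squared distance to the reports. The trimmed barycenters of \'Alvarez-Esteban et al.\ \cite{ABCM} minimize the same quantity after a proportion $\alpha$ of $\mu$ has been discarded in the most favorable way, following the impartial trimming of Gordaliza \cite{Gordaliza}. The main result of \cite{ABCM} is that trimmed barycenters always exist and are consistent under weak convergence of the population, so that they obey a Strong Law of Large Numbers (Theorems 3.3, 3.5 and 3.6 there). Our purpose is to give a simpler proof of these three statements in their full generality. The separate application to location-scatter families in \cite{ABCM} is not considered here.

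The difficulty is that bounded subsets of $\Pd$ need not be precompact. The proof in \cite{ABCM} deals with this by reduction to the untrimmed problem. It bounds the moments of the barycenters and the radii of the optimal trimmings, extracts weak limits of both barycenters and trimmings, and improves the convergence of the latter to convergence in the Wasserstein space built over $\Pd$. It then invokes the existence and consistency theorems of Le Gouic and Loubes \cite{LGL}. Their proofs use a multimarginal transport problem, a measurable selection, Skorohod's representation, weak lower semicontinuity of $\W$, and a lemma that turns weak convergence into $\W$-convergence (Lemma 14 in \cite{LGL}). Trimmed $k$-barycenters are treated in the same way by del Barrio et al.\ \cite{BCMM}. For untrimmed Fr\'echet means, Jaffe \cite{Jaffe} reduces the method to four steps: prove boundedness, extract a weak limit, identify it by semicontinuity, and strengthen the convergence. Weak limits and semicontinuity also underlie the recent results on other robust barycenters by Cheng and Liu \cite{CL} and by Cardoso-Perell\'o and Gonz\'alez-Sanz \cite{CG}.

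We obtain compactness directly in the metric $\W$. If a candidate barycenter has a much heavier tail than the distributions it summarizes, then projecting it onto a large Euclidean ball lowers its cost by a definite amount. Hence almost optimal candidates are close to the compact set of probabilities on that ball. This comparison is made with the trimming held fixed, so the trimmings never have to converge. What remains is the standard passage to the limit for almost minimizers, which gives existence and consistency together (as it does in \cite{CG}).

Two of the ingredients are known. The optimal trimming for a fixed center goes back to \cite{Gordaliza} and to Cuesta-Albertos et al.\ \cite{CGM}; see also Proposition 3.4 in \cite{ABCM}. The resulting cost is the square of the ``distance to a measure'' of Chazal et al.\ \cite{CCM}, who also proved that this distance is Lipschitz (see Buchet et al.\ \cite{BCOS} for metric spaces). We reprove what we need of this. It is also well known that projection onto a closed convex set that carries \emph{all} the distributions cannot increase the cost of a candidate; see e.g.\ Panaretos and Zemel \cite{PZ}, Chapter 3, or the proof of Theorem 4.1 in Toneian \cite{Toneian}. Our contribution is a quantitative form of this remark that needs no condition on the supports (Proposition \ref{projection}), and its use in place of the arguments described above.

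Section \ref{prelim} lists the textbook facts that we use and states the projection inequality. Section \ref{trimmed} presents trimmed barycenters and the three theorems. The proofs are completed in Section \ref{proofs}.

Some words on notation. The law of $X$ is $\mathcal L(X)$, the indicator of a set $A$ is $I_A$, and $u_+=\max(u,0)$. All probabilities are Borel, and topological notions in $\Pd$ always refer to $\W$. In particular, $\mu_n\convw\mu$ means that $\int f\,d\mu_n\to\int f\,d\mu$ for every bounded $\W$-continuous function $f$ on $\Pd$. The trimming level $\alpha\in(0,1)$ is fixed.

\section{Projections in Wasserstein space}\label{prelim}

Beyond elementary integration theory, we rely only on the following facts.
\begin{itemize}
\item[(a)] $(\Pd,\W)$ is a complete separable metric space, and the probabilities concentrated on a given compact set form a compact subset of it (Villani \cite{Villani}, Theorem 6.18 and Remark 6.19).
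\item[(b)] The portmanteau theorem: if $\mu_n\convw\mu$, then $\limsup_n\mu_n(A)\le\mu(A)$ for closed $A$, and $\mu_n(A)\to\mu(A)$ for Borel $A$ with $\mu(\partial A)=0$ (Dudley \cite{Dudley}, Theorem 11.1.1).
\item[(c)] Varadarajan's theorem: on a separable metric space, the empirical measures of an i.i.d.\ sequence almost surely converge weakly to its common law (\cite{Dudley}, Theorem 11.4.1).
\end{itemize}

For $R>0$, let $C_R=\{x\in\Rd:\|x\|\le R\}$ and let $\pi_R(x)$ be the point of $C_R$ nearest to $x$. We define the \emph{projection} and the \emph{tail} of $Q\in\Pd$ by
\[
Q^R:=Q\circ\pi_R^{-1},\qquad t_R(Q):=\Big(\int\|x-\pi_R(x)\|^2\,Q(dx)\Big)^{1/2}.
\]
They satisfy
\begin{equation}\label{tails}
\W(Q,Q^R)\le t_R(Q),\qquad |t_R(P)-t_R(Q)|\le\W(P,Q),\qquad t_R(Q)\downarrow0\ \text{ as } R\uparrow\infty.
\end{equation}
For the first relation use the coupling $(X,\pi_R(X))$ with $\mathcal L(X)=Q$. The second follows from Minkowski's inequality, since $\|x-\pi_R(x)\|=\mathrm{dist}(x,C_R)$ is a 1-Lipschitz function of $x$. The third follows by dominated convergence.

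The next inequality, proved in subsection \ref{proofproj}, says that projecting $Q$ brings it closer to every $P$ whose tail is less than half that of $Q$.

\begin{Prop}\label{projection}
For all $P,Q\in\Pd$ and $R>0$,
\begin{equation}\label{key}
\W^2(P,Q^R)\le \W^2(P,Q)-t_R(Q)\big(t_R(Q)-2t_R(P)\big).
\end{equation}
\end{Prop}

\section{Trimmed barycenters}\label{trimmed}

The definition and the three theorems in this section are those of \cite{ABCM}.

\begin{Defi}
Let $\mu$ be a probability on $\Pd$. The set $\Tal(\mu)$ of $\alpha$-trimmings of $\mu$ consists of the probabilities $d\mu^*=(1-\alpha)^{-1}\tau\,d\mu$, where $\tau$ is measurable, $0\le\tau\le1$ and $\int\tau\,d\mu=1-\alpha$. The trimmed variance of $\mu$ is
\[
\Var(\mu):=\inf\Big\{\int\W^2(P,Q)\,\mu^*(dP):\ \mu^*\in\Tal(\mu),\ Q\in\Pd\Big\}.
\]
If a pair $(\mu^*,Q)$ attains this infimum, $Q$ is called a trimmed barycenter of $\mu$.
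\end{Defi}

\begin{Theo}\label{existence}
Every probability on $\Pd$ has a trimmed barycenter.
\end{Theo}

We minimize first over the trimming. Set
\begin{equation}\label{cost}
F_\mu(Q):=\inf_{\mu^*\in\Tal(\mu)}\int\W^2(P,Q)\,\mu^*(dP),
\end{equation}
so that $\Var(\mu)=\inf_QF_\mu(Q)$. By part (i) of the next proposition, the trimmed barycenters of $\mu$ are exactly the minimizers of $F_\mu$.

\begin{Prop}\label{costprop}
Let $\mu,\mu_1,\mu_2,\dots$ be probabilities on $\Pd$ and let $Q,Q'\in\Pd$.
\begin{itemize}
\item[{\rm(i)}] The infimum in (\ref{cost}) is finite and attained.
\item[{\rm(ii)}] $|F_\mu(Q)^{1/2}-F_\mu(Q')^{1/2}|\le\W(Q,Q')$.
\item[{\rm(iii)}] If $\mu_n\convw\mu$, then $F_{\mu_n}(Q)\to F_\mu(Q)$.
\end{itemize}
\end{Prop}

\noindent{\bf Proof:} (i) Put $f=\W^2(\cdot,Q)$. Since $\int(1-\tau)\,d\mu=\alpha$, every trimming satisfies
\[
(1-\alpha)\,\mu^*(f>s)=\mu(f>s)-\int_{\{f>s\}}(1-\tau)\,d\mu\ \ge\ \big(\mu(f>s)-\alpha\big)_+ .
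\]
Take $r$ with $\mu(f<r)\le1-\alpha\le\mu(f\le r)$, and let $\tau=I_{\{f<r\}}+\theta I_{\{f=r\}}$, with $\theta\in[0,1]$ such that $\int\tau\,d\mu=1-\alpha$. This trimming gives equality for every $s$: if $s<r$ the integral above equals $\alpha$, and if $s\ge r$ the left-hand side vanishes. Integrating in $s$, we see that it attains the infimum and that
\begin{equation}\label{formula}
F_\mu(Q)=\frac1{1-\alpha}\int_0^\infty\big(\mu(f>s)-\alpha\big)_+\,ds\ \le\ r.
\end{equation}

(ii) Take $L_2(\mu^*)$-norms in $\W(\cdot,Q')\le\W(\cdot,Q)+\W(Q,Q')$, minimize over $\mu^*$, and then exchange $Q$ and $Q'$.

(iii) As $f$ is continuous, $\mu_n(f>s)\to\mu(f>s)$ for all but countably many $s$. Choose a point of convergence $s_0$ with $\mu(f>s_0)<\alpha$. For large $n$, the integrands in (\ref{formula}) for $\mu_n$ are bounded by $I_{[0,s_0]}$, so dominated convergence applies.
\FIN

The consistency results, like Theorem \ref{existence}, are proved in subsection \ref{proofmain}. None of the probabilities on $\Pd$ is assumed to have finite moments.

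\begin{Theo}\label{consistency}
Let $\mu_n,\mu$ be probabilities on $\Pd$ with $\mu_n\convw\mu$, and for each $n$ choose a trimmed barycenter $\bar\mu_n^\alpha$ of $\mu_n$. Then $\Var(\mu_n)\to\Var(\mu)$, the sequence $(\bar\mu_n^\alpha)_n$ is precompact for $\W$, and all its limit points are trimmed barycenters of $\mu$. In particular, $\W(\bar\mu_n^\alpha,\bar\mu^\alpha)\to0$ whenever $\mu$ has a unique trimmed barycenter $\bar\mu^\alpha$.
\end{Theo}

\begin{Theo}\label{slln}
Let $P_1,P_2,\dots$ be independent random elements of $\Pd$ with law $\mu$, and let $\mu_n$ be the empirical measure of $P_1,\dots,P_n$. Almost surely, the conclusions of Theorem \ref{consistency} hold for every choice of the trimmed barycenters $\bar\mu_n^\alpha$. Thus $\Var(\mu_n)\to\Var(\mu)$ a.s.\ and, if $\mu$ has a unique trimmed barycenter $\bar\mu^\alpha$, then $\W(\bar\mu_n^\alpha,\bar\mu^\alpha)\to0$ a.s.
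\end{Theo}

\section{Technical details and proofs}\label{proofs}

\subsection{Proof of Proposition \ref{projection}}\label{proofproj}

Let $(X,Y)$ be any pair with $\mathcal L(X)=Q$ and $\mathcal L(Y)=P$, and put $U=X-\pi_R(X)$, $V=Y-\pi_R(Y)$. Since $\pi_R(X)$ is the point of the convex set $C_R$ nearest to $X$, and $\pi_R(Y)\in C_R$, we have $\langle U,\pi_R(X)-\pi_R(Y)\rangle\ge0$. Therefore
\begin{align*}
\|X-Y\|^2&=\|\pi_R(X)-Y\|^2+\|U\|^2+2\langle U,\pi_R(X)-\pi_R(Y)\rangle-2\langle U,V\rangle\\
&\ge\|\pi_R(X)-Y\|^2+\|U\|^2-2\langle U,V\rangle .
\end{align*}
Taking expectations and using the Cauchy--Schwarz inequality,
\[
\Exp\|X-Y\|^2\ge\W^2(P,Q^R)+t_R(Q)^2-2\,t_R(Q)\,t_R(P).
\]
The infimum over $(X,Y)$ gives (\ref{key}).
\FIN

\subsection{Existence and consistency}\label{proofmain}

All three theorems follow from one statement about almost minimizers.

\begin{Prop}\label{almost}
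Suppose that $\mu_n\convw\mu$ and $F_{\mu_n}(Q_n)\le\Var(\mu_n)+\varepsilon_n^2$, where $0\le\varepsilon_n\to0$. Then $(Q_n)_n$ is precompact for $\W$, all its limit points minimize $F_\mu$, and $\Var(\mu_n)\to\Var(\mu)$.
\end{Prop}

\noindent{\bf Proof:} Write $v_n=\Var(\mu_n)$ and $v=\Var(\mu)$. By Proposition \ref{costprop}, $v_n\le F_{\mu_n}(Q)\to F_\mu(Q)$ for every $Q$, so
\begin{equation}\label{upper}
\limsup_n v_n\le v<\infty .
\end{equation}
Hence there is $c>0$ such that $F_{\mu_n}(Q_n)\le c^2$ for all $n$. Let $\mu_n^*\in\Tal(\mu_n)$ attain $F_{\mu_n}(Q_n)$.

\smallskip
\emph{Precompactness.} Fix $\delta\in(0,1/2]$. By (\ref{tails}), the sets $\{P:t_R(P)\ge\delta\}$ are closed and decrease to the empty set as $R\uparrow\infty$. Fix $R$ such that $A=\{P:t_R(P)\ge\delta\}$ satisfies $\mu(A)<(1-\alpha)\delta^2$. By the portmanteau theorem, for all large $n$,
\[
\mu_n^*(A)\le\frac{\mu_n(A)}{1-\alpha}\le\delta^2 .
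\]
For these $n$ we compare the tail $a_n:=t_R(Q_n)$ of the candidate with the mean tail $b_n:=\int t_R\,d\mu_n^*$ of the trimmed population. Since $t_R(P)\le a_n+\W(P,Q_n)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bn}
b_n\le\delta+\int_A\big(a_n+\W(P,Q_n)\big)\,\mu_n^*(dP)\le\delta+\delta^2a_n+\delta c .
\end{equation}
On the other hand, the pair $(\mu_n^*,Q_n^R)$ is admissible in the definition of $v_n$, so integration of (\ref{key}) yields
\[
v_n\le\int\W^2(P,Q_n^R)\,\mu_n^*(dP)\le v_n+\varepsilon_n^2-a_n(a_n-2b_n).
\]
Thus $a_n(a_n-2b_n)\le\varepsilon_n^2$. This forces $a_n\le2b_n+\varepsilon_n$, as otherwise both factors would exceed $\varepsilon_n$. Inserting (\ref{bn}) and using $2\delta^2\le1/2$, we get
\[
\W(Q_n,Q_n^R)\le a_n\le4(1+c)\delta+2\varepsilon_n .
\]
So all but finitely many $Q_n$ lie within distance $5(1+c)\delta$ of the compact set of probabilities concentrated on $C_R$. As $\delta$ is arbitrarily small, $(Q_n)_n$ is totally bounded, and it is precompact because $\Pd$ is complete.

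\smallskip
\emph{Limits.} Suppose that $\W(Q_{n_k},Q)\to0$. Parts (ii) and (iii) of Proposition \ref{costprop}, together with (\ref{upper}), give
\[
v\le F_\mu(Q)=\lim_kF_{\mu_{n_k}}(Q_{n_k})=\lim_kv_{n_k}\le v .
\]
Hence $Q$ minimizes $F_\mu$ and $v_{n_k}\to v$. Every subsequence of $(Q_n)_n$ has a convergent subsequence, so $v_n\to v$.
\FIN

\noindent{\bf Proof of Theorem \ref{existence}:} Apply Proposition \ref{almost} with $\mu_n=\mu$ and a minimizing sequence $(Q_n)_n$ for $F_\mu$.
\FIN

\noindent{\bf Proof of Theorem \ref{consistency}:} Apply Proposition \ref{almost} with $Q_n=\bar\mu_n^\alpha$ and $\varepsilon_n=0$. For the last assertion, note that a precompact sequence with a single limit point converges.
\FIN

\noindent{\bf Proof of Theorem \ref{slln}:} By Varadarajan's theorem, $\mu_n\convw\mu$ on an event of probability one. Apply Theorem \ref{consistency} at each point of that event.
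\FIN

We end with two further consequences of the same argument.

\begin{Nota}{\rm
The three theorems remain true when $\Rd$ is replaced by a real Hilbert space with orthonormal basis $e_1,e_2,\dots$. For $R\in\mathbb N$, let $C_R$ be the closed ball of radius $R$ about the origin in the span of $e_1,\dots,e_R$. The proofs use only that the sets $C_R$ are compact, convex and increasing with dense union, and fact (a) holds over any complete separable metric space. In this setting a bound on second moments no longer gives tightness, so an argument by weak limits would need a different topology, such as that of Naldi and Savar\'e \cite{NS}.}
\end{Nota}

\begin{Nota}{\rm
The assumption $\alpha>0$ was used only in parts (i) and (iii) of Proposition \ref{costprop}. For $\alpha=0$ the only trimming of $\mu$ is $\mu$ itself, and $F_\mu(Q)^{1/2}$ is the $L_2$-Wasserstein distance, over $\Pd$, between $\mu$ and the point mass at $Q$. Both parts then hold, by the triangle inequality, provided that $\mu_n$ and $\mu$ have finite second moments and $\mu_n\to\mu$ in that distance. So the proof of Proposition \ref{almost} also gives the quadratic Euclidean case of Theorems 2 and 3 in \cite{LGL}, which the proof in \cite{ABCM} takes as its starting point.}
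\end{Nota}

\end{document}
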